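\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[text={6.7in,9.5in},centering]{geometry}
\usepackage{hyperref}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp Stability Rates for Optimizers of a Membrane Problem}
\author{Claude}
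\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the optimal arrangement of materials in a membrane depends on the materials. The setting is the energy minimization problem of Emamizadeh, Farjudian, Liu and Marras, on smooth bounded domains in dimensions two and three, under their assumption on the force. For bounded forces and $n$ materials, the optimizer is Lipschitz stable in $L^1$, with constant $O(n)$. For bounded forces of bounded variation and arbitrary materials, it is locally H\"older continuous from $L^2$ to $L^1$, with exponent $4/5$. A single family of examples shows that the order $n$ and the exponent $4/5$ are both optimal, on every such domain whose first Dirichlet eigenvalue exceeds one. On these domains, the best global H\"older exponent is exactly $4/5$ for a generic continuous $W^{1,1}$ force that satisfies the assumption strictly.
\end{abstract}

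\begin{description}
\item[Key Words:] Rearrangement class, Optimal potential, Quantitative stability, Sharp H\"older exponent.
\item[Mathematics Subject Classification:] 49K40, 49Q10, 35J25, 35R35.
\end{description}

\section{Introduction}

Let $D\subset\RR^N$, $N\in\{2,3\}$, be a smooth bounded domain, and let $u_g$ solve
\begin{equation}\label{eq:bvp}
\left\{\begin{array}{ll}
-\Delta u+g(x)u=f(x)&\text{in }D,\\
u=0&\text{on }\partial D.
\end{array}\right.
\end{equation}
Here $u_g$ is the displacement of a membrane under a force $f\ge0$, and $g(x)\in[0,1]$ records which material is placed at $x$. The available materials and their amounts are described by a non-increasing, non-zero function $a:(0,|D|)\to[0,1]$, called the \emph{generator}. The possible designs form the class $\cR(a)$ of functions on $D$ that are equimeasurable with $a$. The most robust design solves
\begin{equation}\label{eq:problem}
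\inf_{g\in\cR(a)}\Phi(g),\qquad
\Phi(g):=\int_Dfu_g\md x=\sup_{\varphi\in H^1_0(D)}\int_D\big(2f\varphi-|\nabla\varphi|^2-g\varphi^2\big)\md x .
\end{equation}
Let $v_f\in H^1_0(D)$ solve $-\Delta v_f=f$. Emamizadeh, Farjudian, Liu and Marras~\cite{EFLM} proved that \eqref{eq:problem} has a unique solution $\hat g_a$ for every generator, provided that
\[
\textbf{A1:}\qquad v_f\le f\quad\text{in }D.
\]
With computable analysis in mind, they also studied the stability of $\hat g_a$ for two materials $\alpha>\beta$. They showed that the optimal sets are nested as the amounts vary and, when $\beta>0$, that they vary continuously with $\alpha$. No rate in $\alpha$ was given. We ask how far these stability results can be improved, for any number of materials.

\subsection{Approach and contributions}

Assume that $f$ is bounded, non-trivial, and satisfies \textbf{A1}. We prove the following.
\begin{enumerate}[(1)]
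\item If $a$ takes at most $n$ values and $b$ is any generator, then (Theorem~\ref{thm:lip})
\begin{equation}\label{eq:introlip}
\|\hat g_a-\hat g_b\|_1\le Cn\,\|a-b\|_1 .
\end{equation}
\item If $f$ also has bounded variation, then for all generators (Theorem~\ref{thm:holder})
\begin{equation}\label{eq:introholder}
\|\hat g_a-\hat g_b\|_1\le C\,\|a-b\|_2^{4/5}.
\end{equation}
Here $C$ depends on the generators only through a positive lower bound for $\|a\|_1+\essinf(f-v_f)$.
\item Suppose that the first Dirichlet eigenvalue satisfies $\lambda_1(D)>1$. For every large $n$ there are a smooth force and a generator $a$ with $n+2$ values such that (Theorem~\ref{thm:sharp})
\begin{equation}\label{eq:introlower}
\|\hat g_{a+n^{-5}}-\hat g_a\|_1\ge c\,n^{-4}.
\end{equation}
The forces stay in a small ball of $W^{1,1}(D)\cap C(\overline D)$ on which the constants in \eqref{eq:introlip} and \eqref{eq:introholder} are uniform, so both estimates are attained. Moreover, for a generic fixed force in this space that satisfies \textbf{A1} strictly, \eqref{eq:introholder} holds with a constant independent of the generators, and no larger exponent has this property.
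\end{enumerate}
The perturbation in \eqref{eq:introlower} just adds the same constant to every material. The condition $\lambda_1(D)>1$ costs almost nothing, since \textbf{A1} already forces $\lambda_1(D)\ge1$.

An electrical analogy, which is not used in the proofs, explains the results. Regard the difference $w$ of the two optimal displacements as a voltage. The amount of each material is fixed, so what is removed at one point of an interface reappears at another. Each interface therefore acts as a conductor, and $\|\hat g_a-\hat g_b\|_1$ is essentially the sum of the currents in these conductors. The current across any level of $w$ is $O(\|a-b\|_1)$, and this gives \eqref{eq:introlip}. To attain the bound, the same current must pass through about $n$ interfaces in series. We arrange this by interleaving thin layers of material along a flat ridge of the displacement. Their heights follow a dyadic pattern that prevents short circuits between distant layers.

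\subsection{Related work}

The two-material problem goes back to Henrot and Maillot~\cite{HM}. Its extension in~\cite{EFLM} uses Burton's theory of rearrangement classes~\cite{Burton}. Liu, Emamizadeh and Farjudian~\cite{LEF} proved qualitative results on the convergence of optimizers along convergent sequences of generators. We know of no earlier rate for general generators in \eqref{eq:problem}, and of no earlier example ruling out Lipschitz dependence.

Rates in $L^1$ are known for bang-bang controls under box constraints; see Qui and Wachsmuth~\cite{QW} and Dom\'inguez Corella, Jork and Veliov~\cite{DJV}, and see~\cite{CWW} for second-order analysis of bilinear problems. These works assume a growth condition, or a bound on the measure of the set where the switching function is small. We make no assumption of this kind, and our examples exploit interfaces along which the gradient of the displacement is very small. The optimality condition for \eqref{eq:problem} resembles the Grad--Mercier equation. Uniqueness and regularity for that equation are studied in~\cite{CFR}, and weak-$*$ convergence of discrete approximations of its source is proved in~\cite{AP}.

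Several of our tools are classical. Integration over superlevel sets of a difference of solutions comes from the $L^1$ theory of Brezis and Strauss~\cite{BS}. We use the truncation arguments of Stampacchia~\cite{St} and of Boccardo and Gallou\"et~\cite{BG}. Lemma~\ref{lem:caff} adapts Caffarelli's estimate for the obstacle problem~\cite{Caf}. Forces of bounded variation also appear in the regularity theory of optimal potentials; see~\cite[Theorem~3.4]{BCM}.

\subsection{Structure of the paper}

\begin{itemize}
\item Section~\ref{sec:prelim} collects basic facts about the optimizers.
\item Section~\ref{sec:upper} proves the stability estimates.
\item Section~\ref{sec:lower} shows that they are sharp.
\item Section~\ref{sec:construction} contains the long proof of Lemma~\ref{lem:example}, which is the construction behind \eqref{eq:introlower}.
\item Section~\ref{sec:conclusion} records what remains open.
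\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $|E|$ for Lebesgue measure, $\varrho(x):=\dist(x,\partial D)$, and $\hat u_a:=u_{\hat g_a}$. Norms of generators are taken over $(0,|D|)$.

\begin{definition}
A force is \emph{admissible} if it is bounded, non-negative, not almost everywhere zero, and satisfies \textbf{A1}.
\end{definition}

In Sections~\ref{sec:prelim} and~\ref{sec:upper}, $f$ is admissible. Unless stated otherwise, the positive constants $c,C$ in these sections depend only on $D$, an upper bound for $\|f\|_\infty$, and a positive lower bound for $\|f\|_1$.

\begin{definition}
Let $v\ge0$ be a bounded continuous function on $D$ whose level sets are null. For a generator $a$, put $a[v](x):=a(|\{v>v(x)\}|)$.
\end{definition}

The map $x\mapsto|\{v>v(x)\}|$ is measure preserving. Hence $a[v]\in\cR(a)$, and
\begin{equation}\label{eq:isometry}
\|a[v]-b[v]\|_p=\|a-b\|_p\qquad(1\le p\le\infty).
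\end{equation}
Up to null sets, $a[v]$ is the only element of $\cR(a)$ that is a non-decreasing function of $v$. By the Hardy--Littlewood inequality, it maximizes $\int_Dgv^2\md x$ over $g\in\cR(a)$.

\begin{lemma}\label{lem:state}
Let $0\le g\le1$, $\|g\|_1>0$ and $u=u_g$.
\begin{enumerate}[(i)]
\item $c\varrho\le u\le v_f\le C\varrho$, and $\|u\|_{H^2(D)}+\|u\|_{C^{1,1/2}(\overline D)}\le C$.
\item On every compact $K\subset D$ we have $-\Delta u\ge\essinf(f-v_f)+c_K\|g\|_1^3$ almost everywhere. In particular, the level sets of $u$ are null.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximum principle gives $u_1\le u\le v_f$, where $u_1$ corresponds to $g\equiv1$. The upper bounds in (i) follow from $W^{2,q}$ estimates. The Green functions of $-\Delta$ and $-\Delta+1$ are at least $c\varrho(x)\varrho(y)$, so $u_1\ge c\varrho\int_Df\varrho\md x\ge c\varrho$. Since $-\Delta(v_f-u)=gu$, we also get $v_f-u\ge c\varrho\int_Dg\varrho^2\md x\ge c\varrho\|g\|_1^3$. Now (ii) follows from $-\Delta u\ge(f-v_f)+(v_f-u)$, and from the fact that $\Delta u=0$ almost everywhere on each level set.
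\end{proof}

\begin{lemma}\label{lem:opt}
Problem \eqref{eq:problem} has a unique solution $\hat g_a$. A function $g\in\cR(a)$ equals $\hat g_a$ if and only if $g=a[u_g]$.
\end{lemma}

\begin{proof}
Theorem~3.4 of~\cite{EFLM} states that, under \textbf{A1}, the solution exists, is unique, and is a non-decreasing function of its displacement. Conversely, let $g=a[u_g]$ and $g'\in\cR(a)$. Taking $\varphi=u_g$ in \eqref{eq:problem} gives $\Phi(g')\ge\Phi(g)+\int_D(g-g')u_g^2\md x\ge\Phi(g)$.
\end{proof}

\begin{lemma}\label{lem:contf}
For fixed $a$, the map $f\mapsto\hat g_a$ is continuous from the admissible forces, with the $L^2$ norm, to $L^1(D)$.
\end{lemma}

\begin{proof}
Let $f_j\to f$, and let $(g_j,u_j)$ and $(g,u)$ be the optimal pairs. By the maximizing property of $a[\,\cdot\,]$,
\[
2\int_D(g_ju_j-gu)(u_j-u)\md x=\int_D(g_j+g)(u_j-u)^2\md x+\int_D(g_j-g)(u_j^2-u^2)\md x\ge0 .
\]
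Thus $\|\nabla(u_j-u)\|_2^2\le\int_D(f_j-f)(u_j-u)\md x$, and $u_j\to u$ in $L^2$. As the level sets of $u$ are null, the superlevel set of $u_j$ of any prescribed measure converges in measure to that of $u$. The layer cake formula and dominated convergence finish the proof.
\end{proof}

\section{Stability estimates}\label{sec:upper}

Fix generators $a,b$ with $\delta:=\|a-b\|_1>0$, and set
\[
g:=\hat g_a,\qquad u:=\hat u_a,\qquad v:=\hat u_b,\qquad w:=u-v,\qquad\tilde g:=a[v].
\]
By \eqref{eq:isometry}, $\|\tilde g-\hat g_b\|_p=\|a-b\|_p$. It therefore suffices to compare $g$ with $\tilde g$.

\subsection{Estimates across the levels of \texorpdfstring{$w$}{w}}

For $t\in\cT:=(\inf a,\sup a)$, let $E_t=\{u>c_t\}$ and $F_t=\{v>c_t'\}$ be the superlevel sets of measure $|\{a>t\}|$. Up to null sets, these are $\{g>t\}$ and $\{\tilde g>t\}$, so
\begin{equation}\label{eq:layer}
g-\tilde g=\int_\cT(\chi_{E_t}-\chi_{F_t})\md t,\qquad|g-\tilde g|=\int_\cT\chi_{E_t\triangle F_t}\md t .
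\end{equation}
Put $d_t:=c_t-c_t'$. Then $|d_t|\le\|w\|_\infty$, and the identity $w-d_t=(u-c_t)-(v-c_t')$ gives
\begin{equation}\label{eq:signs}
w>d_t\ \text{ on }E_t\setminus F_t,\qquad w<d_t\ \text{ on }F_t\setminus E_t,\qquad|u-c_t|\le|w-d_t|\ \text{ on }E_t\triangle F_t .
\end{equation}
For $d\in\RR$, define $\phi_t(d):=\int_{\{w>d\}}(\chi_{E_t}-\chi_{F_t})\md x$. The volume constraint $|E_t\setminus F_t|=|F_t\setminus E_t|$ and \eqref{eq:signs} show that this quantity is never negative:
\begin{equation}\label{eq:phi}
\phi_t(d)=\begin{cases}|(E_t\setminus F_t)\cap\{w>d\}|&\text{if }d\ge d_t,\\
|(F_t\setminus E_t)\cap\{w\le d\}|&\text{if }d\le d_t.\end{cases}
\end{equation}
In other words, $\phi_t(d)$ is the measure of the set of $x\in E_t\triangle F_t$ for which exactly one of $w(x)$ and $d_t$ exceeds $d$. In particular, $2\phi_t(d_t)=|E_t\triangle F_t|$.

\begin{lemma}\label{lem:cut}
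For every $d\in\RR$,
\begin{equation}\label{eq:cut}
\int_\cT\min\{c_t,c_t'\}\,\phi_t(d)\md t\le C\delta .
\end{equation}
Moreover, $\|\nabla w\|_1\le C\delta$, $\ \|w\|_\infty\le C_p\|a-b\|_p$ for $N/2<p\le\infty$, and
\begin{equation}\label{eq:energy}
\|\nabla w\|_2^2+\int_\cT\min\{c_t,c_t'\}\int_{E_t\triangle F_t}|w-d_t|\md x\md t\le C\delta\|w\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two state equations, we obtain
\begin{equation}\label{eq:w}
-\Delta w+S=(\hat g_b-\tilde g)v,\qquad S:=gu-\tilde gv=\tilde gw+(g-\tilde g)u=gw+(g-\tilde g)v .
\end{equation}
Pointwise, $(\chi_{E_t}-\chi_{F_t})(u-c_t)\ge0$ and $(\chi_{F_t}-\chi_{E_t})(v-c_t')\ge0$. The last two expressions for $S$ therefore give
\begin{equation}\label{eq:S}
\int_{\{w>d\}}S\md x\ge\int_\cT c_t\phi_t(d)\md t\quad(d\ge0),\qquad
-\int_{\{w\le d\}}S\md x\ge\int_\cT c_t'\phi_t(d)\md t\quad(d<0).
\end{equation}
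If $T$ is non-decreasing and Lipschitz with $T(0)=0$, then $-\int_DT(w)\Delta w\md x\ge0$. Letting $T$ tend to a step function gives $\int_{\{w>d\}}\Delta w\md x\le0$ for $d\ge0$, and $\int_{\{w\le d\}}\Delta w\md x\ge0$ for $d<0$. Integrating \eqref{eq:w} over these sets proves \eqref{eq:cut}.

Multiplying \eqref{eq:S} by $T'(d)$ and integrating in $d$ shows that $\int_DS\,T(w)\md x\ge0$. Hence
\begin{equation}\label{eq:trunc}
\int_DT'(w)|\nabla w|^2\md x\le C\int_D|\hat g_b-\tilde g|\,|T(w)|\md x .
\end{equation}
With $T(s)=(|s|-d)_+\operatorname{sgn}s$, $d\ge0$, Stampacchia's iteration~\cite{St} gives the bound for $\|w\|_\infty$. The choice $T(s)=s$ bounds the first term in \eqref{eq:energy}. For the second term, integrate \eqref{eq:cut} over $|d|\le\|w\|_\infty$.

Finally, take $T'(s)=(1+|s|/\delta)^{-3/2}$, so that $|T|\le2\delta$. By \eqref{eq:trunc}, the Cauchy--Schwarz inequality and the embedding $W^{1,1}_0(D)\subset L^{3/2}(D)$,
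\[
\|\nabla w\|_1\le C\delta\,\big\|1+|w|/\delta\big\|_{3/2}^{3/4}\le C\delta\big(1+\|\nabla w\|_1/\delta\big)^{3/4}.
\]
This implies $\|\nabla w\|_1\le C\delta$.
\end{proof}

The weight in \eqref{eq:cut} degenerates for interfaces near $\partial D$, so we treat those directly.

\begin{lemma}\label{lem:boundary}
There is a constant $c_*>0$ such that $|E_t\triangle F_t|\le C\delta$ whenever $\min\{c_t,c_t'\}<c_*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:state}~(i), there is a collar of $\partial D$ of uniform width in which $u$ and $v$ have derivative at least $c$ along the inward normal segments. Choose $c_*$ so that $u,v\ge c_*$ outside this collar. Suppose that $c_t\le c_t'$; the other case is symmetric. Then $F_t\setminus E_t$ is contained in $\{c_t-|w|\le u\le c_t\}$, which lies in the collar. On each normal segment $L$ we have $|w|\le\int_L|\nabla w|$, so this set meets $L$ in length at most $C\int_L|\nabla w|$. Integration over $\partial D$ gives $|F_t\setminus E_t|\le C\|\nabla w\|_1\le C\delta$.
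\end{proof}

Let $\cT_0:=\{t\in\cT:\min\{c_t,c_t'\}\ge c_*\}$. We have shown that
\begin{equation}\label{eq:reduced}
\int_{\cT\setminus\cT_0}|E_t\triangle F_t|\md t\le C\delta,\qquad\int_{\cT_0}\phi_t(d)\md t\le C\delta\quad\text{for all }d\in\RR .
\end{equation}

\subsection{Bounded forces}

\begin{theorem}\label{thm:lip}
Let $f$ be admissible, and let $a,b$ be generators.
\begin{enumerate}[(i)]
\item If $a$ takes at most $n$ values, then $\|\hat g_a-\hat g_b\|_1\le Cn\|a-b\|_1$.
\item In general, $\|\hat g_a-\hat g_b\|_2^2\le C\|a-b\|_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $t\mapsto d_t$ takes at most $n-1$ values. Apply \eqref{eq:reduced} at each of them, and use $|E_t\triangle F_t|=2\phi_t(d_t)$ in \eqref{eq:layer}.

(ii) Both families of sets are nested, so $E_s\setminus F_s$ and $F_t\setminus E_t$ are disjoint for all $s,t$. Suppose that $d_s\le d_t$. By \eqref{eq:signs} and \eqref{eq:phi},
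\[
|(E_s\setminus F_s)\cap(E_t\setminus F_t)|\le\phi_s(d_t),\qquad|(F_s\setminus E_s)\cap(F_t\setminus E_t)|\le\phi_t(d_s).
\]
Consequently,
\[
\int_D\Big(\int_{\cT_0}\chi_{E_t\triangle F_t}\md t\Big)^2\md x\le\int_{\cT_0}\int_{\cT_0}\big(\phi_s(d_t)+\phi_t(d_s)\big)\md s\md t\le C\delta .
\]
The functions $\int_{\cT\setminus\cT_0}\chi_{E_t\triangle F_t}\md t$ and $|\tilde g-\hat g_b|$ are at most $1$ and have integrals at most $C\delta$. Their squared $L^2$ norms are thus at most $C\delta$ as well.
\end{proof}

For two materials, we obtain a Lipschitz version of~\cite[Theorem~4.7]{EFLM} that also covers $\beta=0$.

\begin{corollary}
Let $f$ be admissible, $0<\gamma<|D|$, and $0\le\beta<\alpha_i\le1$ for $i=1,2$. Let $D_i$ be the optimal set, of measure $\gamma$, for the material $\alpha_i$ when the other material is $\beta$. Then
\[
|D_1\triangle D_2|\le C\gamma\,\frac{|\alpha_1-\alpha_2|}{\alpha_1+\alpha_2-2\beta}.
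\]
\end{corollary}

\begin{proof}
The $L^1$ distance between the generators is $\gamma|\alpha_1-\alpha_2|$. The distance between the optimizers is at least $\frac12(\alpha_1+\alpha_2-2\beta)|D_1\triangle D_2|$.
\end{proof}

\subsection{Forces of bounded variation}

In this subsection $f\in BV(D)$. Constants may also depend on $p$, on an upper bound for the total variation $|Df|(D)$, and on a positive lower bound for $\|a\|_1+\essinf(f-v_f)$. We write $T_r(s):=\max\{-r,\min\{s,r\}\}$.

\begin{lemma}\label{lem:caff}
For every compact $K\subset D$ and every $r>0$,
\[
\int_K\frac{1+|D^2u|}{|\nabla u|^2+r^2}\md x\le\frac{C_K}{r}.
\]
\end{lemma}

\begin{proof}
Take $0\le\zeta\in C_c^\infty(D)$ with $\zeta=1$ on $K$. Let $u^s:=(u(\cdot+se_i)-u)/s$, for small $s>0$. Test the difference quotient of \eqref{eq:bvp} with $\zeta T_r(u^s)$. Since $gu$ is a non-decreasing function of $u$, the zero-order term is non-negative, and
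\[
\int_D\zeta|\nabla T_r(u^s)|^2\md x\le C_Kr\big(|Df|(D)+\|u\|_{H^2}\big).
\]
Letting $s\to0$ and summing over $i$ gives $\int_{K\cap\{|\nabla u|<r\}}|D^2u|^2\md x\le C_Kr$. By Lemma~\ref{lem:state}~(ii), $1+|D^2u|\le C_K|D^2u|^2$ on $K$. It remains to sum over the sets $\{|\nabla u|<r\}$ and $\{2^jr\le|\nabla u|<2^{j+1}r\}$, $j\ge0$.
\end{proof}

\begin{theorem}\label{thm:holder}
Let $f\in BV(D)$ be admissible, and let $N/2<p\le\infty$. For all generators $a,b$,
\[
\|\hat g_a-\hat g_b\|_1\le C\,\|a-b\|_1^{3/5}\,\|a-b\|_p^{1/5},
\]
where $C$ depends on the generators only through a positive lower bound for $\|a\|_1+\essinf(f-v_f)$. In particular, $\|\hat g_a-\hat g_b\|_1\le C\|a-b\|_p^{4/5}$.
\end{theorem}

\begin{proof}
Let $\eta:=C\|a-b\|_p$, with $C$ so large that $\eta>\|w\|_\infty$ and $\eta\ge\delta$. Set
\[
n:=\big\lceil(\eta/\delta^2)^{1/5}\big\rceil,\qquad r:=\sqrt{\eta/n}.
\]
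Since $\eta/\delta^2\ge1/|D|$, the number $\eta$ is comparable to $n^5\delta^2$, and $r$ is comparable to $n^2\delta$. By \eqref{eq:layer} and \eqref{eq:reduced}, it suffices to show that the set
\[
Z:=\{(t,x):t\in\cT_0,\ x\in E_t\triangle F_t\}
\]
has measure at most $Cn\delta$. By Lemma~\ref{lem:state}~(i), all points $x$ that occur in $Z$ lie in a compact set $K=\{\varrho\ge c\}$.

Divide $(-\eta,\eta]$ into $2n$ intervals $J$ of length $r^2$, open on the left and closed on the right. Add at most $n$ quantiles of $t\mapsto d_t$ as further division points, so that every interval $I$ of the refined partition satisfies
\[
|\{t\in\cT_0:d_t\text{ lies in the interior of }I\}|\le1/n .
\]
Consider the pairs $(t,x)\in Z$ for which $d_t$ is a division point, or for which $d_t$ and $w(x)$ lie in different intervals $I$. Applying \eqref{eq:reduced} at each of the at most $3n+1$ division points shows that these pairs have measure at most $Cn\delta$.

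Let $Z'$ be the rest of $Z$. For $(t,x)\in Z'$, the number $d_t$ is interior to the interval $I$ containing $w(x)$, and $|u(x)-c_t|\le|I|$ by \eqref{eq:signs}. Put $G:=|\nabla u|^2+r^2$, and split $1=r^2/G+|\nabla u|^2/G$. For each $x$, the section of $Z'$ has measure at most $1/n$. Lemma~\ref{lem:caff} thus gives
\begin{equation}\label{eq:part1}
\int_{Z'}\frac{r^2}{G}\md x\md t\le\frac{Cr}{n}\le Cn\delta .
\end{equation}

For the other part, take $0\le\zeta\in C_c^\infty(D)$ with $\zeta=1$ on $K$, and define
\[
V_J:=\zeta\,\Big(1-\frac{\dist(w,J)}{r^2}\Big)_+\frac{\nabla u}{G}.
\]
For all $t$ and all $\tau>0$,
\[
\int_{K\cap\{w\in J\}\cap\{|u-c_t|\le\tau\}}\frac{|\nabla u|^2}{G}\md x\le\int_D\nabla T_\tau(u-c_t)\cdot V_J\md x\le\tau\|\dv V_J\|_1 .
\]
The cut-offs in $w$ have bounded overlap. Hence, by Lemma~\ref{lem:caff}, the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
\sum_J\|\dv V_J\|_1\le C\int_{\operatorname{supp}\zeta}\Big(\frac{1+|D^2u|}{G}+\frac{|\nabla w|}{r^2\sqrt G}\Big)\md x\le C\Big(\frac1r+\frac{\sqrt{\delta\eta}}{r^{5/2}}\Big).
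\]
Taking $\tau=|I|$ and using $\sum_{I\subseteq J}|I|=r^2$, we conclude that
\[
\int_{Z'}\frac{|\nabla u|^2}{G}\md x\md t\le\frac{r^2}{n}\sum_J\|\dv V_J\|_1\le\frac Cn\Big(r+\sqrt{\delta\eta/r}\Big)\le C\big(n\delta+n^{1/2}\delta\big).
\]
Together with \eqref{eq:part1}, this completes the proof.
\end{proof}

\section{Sharpness}\label{sec:lower}

Let $\cB:=W^{1,1}(D)\cap C(\overline D)$, with the norm $\|f\|_\infty+\|\nabla f\|_1$, and let
\[
\cF:=\{f\in\cB:\ f>0\text{ and }f>v_f\text{ on }\overline D\}.
\]
This is an open subset of a Banach space, hence a Baire space. For $f\in\cF$, the constants in Theorems~\ref{thm:lip} and~\ref{thm:holder} are independent of the generators and locally uniform in $f$.

\begin{remark}
Integrating \textbf{A1} against the first Dirichlet eigenfunction shows that $\lambda_1(D)\ge1$, with equality only if $f$ is itself a first eigenfunction. If $\lambda_1(D)>1$, then $\cF$ is non-empty: it contains $1+\psi$, where $\psi\in H^1_0(D)$ solves $-\Delta\psi-\psi=1$.
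\end{remark}

Below, local coordinates are denoted by $(y,z,h)$. \emph{When $N=2$, the variable $z$ and all terms involving it are omitted.}

\begin{definition}\label{def:ridge}
Let $f_0\in\cF\cap C^\infty(\overline D)$, and put $U:=v_{f_0}$, $W:=v_U$ and $M:=\max U$. We say that $f_0$ has a \emph{flat ridge} if there are smooth local coordinates $(y,z,h)$, identifying a compact subset of $D$ with $Q:=[-3,4]^N$, in which
\[
U=M-\mu h^2,\qquad W=W_*+\lambda y,
\]
for some constants $\mu,\lambda>0$ and $W_*$.
\end{definition}

\begin{lemma}\label{lem:dense}
The forces with a flat ridge are dense in $\cF$.
\end{lemma}

\begin{proof}
Smooth functions are dense in $\cB$, so let $f\in\cF\cap C^\infty(\overline D)$. Place the origin at a maximum point of $V:=v_f$, with value $M$. We modify $V$ near the origin three times, each time changing $\Delta V$ arbitrarily little in $\cB$.

Let $0\le\zeta\le1$ be a cut-off equal to $1$ near the origin. Subtracting a small multiple of $\zeta|x|^2$ makes the maximum non-degenerate. Next, multiply the remainder of the second-order Taylor expansion by $1-\zeta(x/s)$. This changes $\Delta V$ by $O(s)$ in $\cB$, and for small $s$ it preserves $V\le M$. We may thus assume that $V=M-\frac12x\cdot B_0x$ near the origin, with $B_0$ positive definite.

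Since $\Delta v_V(0)=-M$, we can choose the axes so that $\partial_{11}v_V(0)<0$. Put $B_1:=(\tr B_0)\,e_N\otimes e_N$. Take a smooth $\vartheta:\RR\to[0,1]$ with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,\infty)$. For large $j$, set
\[
U:=V+\tfrac12\,\vartheta\big(j^{-1}\log(1/|x|)\big)\;x\cdot(B_0-B_1)x .
\]
Convex combinations of $B_0$ and $B_1$ are positive semi-definite, so $U\le M$. Also, $U=M-\frac12(\tr B_0)x_N^2$ for $|x|<e^{-2j}$. The polynomial $x\cdot(B_0-B_1)x$ is harmonic, whence $|\Delta(U-V)|\le C/j$ and $|\nabla\Delta(U-V)|\le C/(j|x|)$. Thus $\Delta U\to\Delta V$ in $\cB$ as $j\to\infty$.

Moreover, $U\to V$ in $C^1(\overline D)$. By Schauder estimates, $W=v_U$ satisfies $\partial_{11}W(0)<0$ for large $j$. There is then a point $x_*$ on the $x_1$-axis with $|x_*|<e^{-2j}$ and $\partial_1W(x_*)\ne0$. For small $\lambda$, the map $\lambda^{-1}(W-W(x_*),x_2,\dots,x_N)$ provides the required coordinates near $x_*$.
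\end{proof}

\begin{lemma}\label{lem:example}
Let $f_0$ have a flat ridge, and let $\mathcal U$ be a neighborhood of $f_0$ in $\cF$. There is $c>0$ with the following property. For every sufficiently large $n$, there are a force $f_n\in\mathcal U\cap C^\infty(\overline D)$ and a generator $a_n$ with $n+2$ values, all in $[c,1/2]$, such that the optimizers for $f_n$ satisfy
\begin{equation}\label{eq:lower}
\|\hat g_{a_n+n^{-5}}-\hat g_{a_n}\|_1\ge c\,n^{-4}.
\end{equation}
\end{lemma}

The proof is given in Section~\ref{sec:construction}. We can now state the main result.

\begin{theorem}\label{thm:sharp}
Suppose that $\lambda_1(D)>1$.
\begin{enumerate}[(i)]
\item The conclusion of Lemma~\ref{lem:example} holds for every non-empty open set $\mathcal U\subseteq\cF$. Hence, in estimates that are uniform over $\mathcal U$, the factor $n$ in Theorem~\ref{thm:lip}~(i) cannot be replaced by $o(n)$, and the bound $C\|a-b\|_p^{4/5}$ in Theorem~\ref{thm:holder} cannot be replaced by $o(\|a-b\|_\infty^{4/5})$.
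\item Let $0<\omega_n\to0$. For every $f$ in a dense $G_\delta$ subset of $\cF$, there are infinitely many $n$ for which some generator $a\le1/2$ with $n+2$ values satisfies
\begin{equation}\label{eq:generic}
\|\hat g_{a+n^{-5}}-\hat g_a\|_1>\omega_nn^{-4}.
\end{equation}
\item For every $f$ in a dense $G_\delta$ subset of $\cF$, and every $p\in(N/2,\infty]$, the map $a\mapsto\hat g_a$ on the set of all generators is H\"older continuous from $L^p$ to $L^1$ with exponent $4/5$, and with no larger exponent.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:dense} and~\ref{lem:example}. For $m\ge2$, let $\mathcal G_m$ be the set of $f\in\cF$ for which \eqref{eq:generic} holds for some $n\ge m$ and some generator as in (ii). This set is open by Lemma~\ref{lem:contf}, and dense by (i). Baire's theorem gives (ii). For (iii), take $\omega_n=1/\log n$ and use Theorem~\ref{thm:holder}.
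\end{proof}

\section{Proof of Lemma~\ref{lem:example}}\label{sec:construction}

Multiplying the force by a positive constant does not change the optimizers, so we assume that $\mu=1$ in Definition~\ref{def:ridge}. We choose a small $\kappa>0$, then $\sigma\in(0,\kappa)$ small in terms of $\kappa$, and then $n$ large in terms of both. Put
\[
\eps:=n^{-5},\qquad r:=\sigma^{-2}n^{-3}.
\]
In this section, $c$ and $C$ depend only on $D$, $f_0$ and the coordinates, whereas $c_\kappa$ and $C_\kappa$ may also depend on $\kappa$. Measures and norms computed in the coordinates $(y,z,h)$ are comparable to the Euclidean ones, and we use them interchangeably in inequalities.

\subsection{The interleaved ridges}

For $1\le k\le n$, let $\pi(k)$ be the largest power of two that divides $k$, and let $\beta_k:=(\pi(k)/n)^{5/4}$. Then $\sum_k\beta_k\le\sum_{1\le2^j\le n}(2^j/n)^{1/4}<7$. Define
\[
L_k:=\frac1n\Big(1-\kappa\sum_{j=1}^n\beta_j\Big)+\kappa\beta_k .
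\]
For $\kappa\le1/14$,
\begin{equation}\label{eq:L}
\sum_kL_k=1,\qquad L_k\ge\frac1{2n},\qquad\sum_k\Big|L_k-\frac1n\Big|\le14\kappa .
\end{equation}
Divide $[0,1]$ into consecutive intervals $I_k=[y_{k-1},y_k]$ of lengths $L_k$. Divide $I_k$ into equal \emph{cells}, their number being the least odd integer not smaller than $1/(\kappa L_k)$. The cell length $\ell_k$ satisfies $\kappa L_k^2/2\le\ell_k\le\kappa L_k^2$.

Define heights by $H_0:=0$ and $H_k:=H_{k-1}+\ell_k^2$, so that $H_n\le1$. Among any $i$ consecutive indices, there is one with $\pi(k)\ge i/2$. For that index, $\ell_k^2\ge\kappa^6\beta_k^4/4\ge c_\kappa(i/n)^5$. Therefore
\begin{equation}\label{eq:spread}
H_{j+i}-H_j\ge c_\kappa(i/n)^5\qquad(0\le j<j+i\le n).
\end{equation}

Fix a smooth, even, $2$-periodic function $\Omega$ that is non-decreasing on $[0,1]$, vanishes on $[0,\frac14]$, and equals $1$ on $[\frac34,1]$. Fix a smooth even $\omega:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $y\in I_k$, set
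\begin{gather*}
P_0(y):=H_{k-1}+\ell_k^2\,\Omega\Big(\frac{y-y_{k-1}}{L_k}\Big),\qquad
P_1(y):=H_{k-1}+\ell_k^2\,\Omega\Big(\frac{y-y_{k-1}}{\ell_k}\Big),\\
P(y,h):=P_0(y)+\omega(h/\ell_k)\big(P_1(y)-P_0(y)\big).
\end{gather*}
Extend $P$ by $0$ for $y\le0$ and by $H_n$ for $y\ge1$. Since the number of cells is odd, $P=H_k$ for $y$ near $y_k$, and $P$ is smooth. On each cell of $I_k$, the function $P_1=P(\cdot,0)$ is monotone. It equals $H_{k-1}$ on one quarter of the cell, and $H_k$ on another quarter.

For $y\in I_k$ we have $|D^jP|\le C\ell_k^{2-j}$, $j=1,2,3$. If also $|h|>2\ell_k$, then $|D^3P|\le C\ell_k^2/L_k^3\le C$. It follows that
\begin{equation}\label{eq:P}
\|P\|_{C^2}+\|D^3P\|_{L^1(Q)}\le C .
\end{equation}

\subsection{The force and the generator}

Let $q(s):=\dist(s,[0,1])^2$. Fix a cut-off $0\le\zeta\le1$, compactly supported in the interior of $Q$, with $\zeta=1$ on $Q':=[-2,3]^N$. Define
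\[
u:=U+\kappa\zeta\,\big(1+P(y,h)-q(y)-q(z)\big).
\]
At each point of $Q\setminus Q'$, either $q(y)+q(z)\ge4$ or $|h|\ge2$. Hence $u\le M$ on $D\setminus Q'$. On $Q'$,
\begin{equation}\label{eq:u}
u=M+\kappa+\kappa\big(P(y,0)-q(y)-q(z)\big)-\rho_y(h),\qquad\rho_y(h):=h^2+\kappa\big(P(y,0)-P(y,h)\big).
\end{equation}
The function $\rho_y$ is even and vanishes at $0$. For small $\kappa$ we have $\rho_y''\ge1$, and so
\begin{equation}\label{eq:rho}
|\rho_y'(h)|\ge|h|,\qquad|\rho_y'(h)|\ge\sqrt{2\rho_y(h)} .
\end{equation}
Note that $\rho_y(h)=h^2$ if $y\notin[0,1]$, or if $y\in I_k$ and $|h|\le\ell_k$.

For $0\le k\le n$, put $c_k:=M+\kappa+\kappa H_k-r^2$ and $E_k:=\{u>c_k\}$. For large $n$, these sets lie in $Q'$. Define
\[
g:=\sigma+\frac\sigma n\sum_{k=0}^n\chi_{E_k},\qquad f:=-\Delta u+gu .
\]

We claim that each $E_k$ has perimeter at most $C$. Its sections in the $h$ and $z$ directions are intervals, so only the $y$ direction needs attention. For fixed $z$, the set has the form $\{|h|<\theta(y)\}$, where $0\le\theta\le1$ is continuous, and is monotone on $\{y\le0\}$ and on $\{y\ge1\}$. On a cell of $I_j$, the function $\min\{\theta,\ell_j\}$ is monotone, because $P_1$ is. Where $\theta>\ell_j$, implicit differentiation and \eqref{eq:rho} give $|\theta'|=|\partial_yu|/|\partial_hu|\le C\ell_j/\theta\le C$. Thus $\theta$ has variation at most $C\ell_j$ on each cell of $I_j$, and total variation at most $C$. This proves the claim.

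Together with \eqref{eq:P}, and the fact that $q''$ is bounded and has bounded variation, the claim gives
\begin{equation}\label{eq:fclose}
\|f-f_0\|_\infty+|D(f-f_0)|(D)\le C\kappa .
\end{equation}
In particular, $f$ is admissible for small $\kappa$, and the constants of Lemma~\ref{lem:cut} are uniform. Let $a$ be the non-increasing rearrangement of $g$. It has $n+2$ values, all in $[\sigma,3\sigma]$. Since $u=u_g$ and $g$ is a non-decreasing function of $u$, Lemma~\ref{lem:opt} gives $g=\hat g_a$.

Let $b:=a+\eps$, and define $v$, $w$ and $\tilde g=\hat g_b-\eps$ as in Section~\ref{sec:upper}. Let $F_k=\{v>c_k'\}$ have the same measure as $E_k$, and put $d_k:=c_k-c_k'$. The quantity to be bounded from below is
\[
X:=\|g-\tilde g\|_1=\frac\sigma n\sum_{k=0}^n|E_k\triangle F_k| .
\]
Lemma~\ref{lem:cut} gives $\|w\|_\infty\le C\eps$, hence $c_k,c_k'\ge M/2$ for large $n$. Then \eqref{eq:energy} yields
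\begin{equation}\label{eq:apriori}
\|\nabla w\|_2\le C\eps,\qquad\frac\sigma n\sum_{k=0}^n\int_{E_k\triangle F_k}|w-d_k|\md x\le C\eps^2 .
\end{equation}
Let $\Gamma:=[0,1]^{N-1}\times\{0\}$. We first show that $w$ is far from constant on $\Gamma$. We then show that it would be nearly constant there if $X$ were small.

\subsection{The function \texorpdfstring{$w$}{w} is far from constant on \texorpdfstring{$\Gamma$}{Gamma}}

For $\varphi\in H^1_0(D)$, define
\[
\Theta(\varphi):=\sup_{g'\in\cR(a)}\int_D(g'-g)\varphi^2\md x\ge0,\qquad
\mathcal J(\varphi):=\int_D\big(|\nabla\varphi|^2+(g+\eps)\varphi^2-2f\varphi\big)\md x+\Theta(\varphi).
\]
Since $\cR(b)=\cR(a)+\eps$, we have $\mathcal J(\varphi)\ge\int_D(|\nabla\varphi|^2+\hat g_b\varphi^2-2f\varphi)\md x$, with equality at $\varphi=v$. Hence $v$ minimizes $\mathcal J$. As $\Theta(u)=0$, the equation for $u$ gives, for every $\psi\in H^1_0(D)$,
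\begin{equation}\label{eq:expand}
\frac{\mathcal J(u-\eps\psi)-\mathcal J(u)}{\eps^2}=\int_D\big(|\nabla\psi|^2+(g+\eps)\psi^2-2u\psi\big)\md x+\frac{\Theta(u-\eps\psi)}{\eps^2}.
\end{equation}

Let $Y$ be affine on each $I_k$, with $Y(y_k)=k/n$, and let $Y(y)=y$ outside $[0,1]$. By \eqref{eq:L},
\[
\int|Y'-1|^2\md y=\sum_k\frac{(L_k-1/n)^2}{L_k}\le14\kappa .
\]
Thus $W_1:=W+\lambda\zeta\,(Y(y)-y)$ satisfies $\|\nabla(W_1-W)\|_2^2\le C\kappa$. Compare $\psi=w/\eps$ with $\psi=W_1$ in \eqref{eq:expand}. Both functions are bounded by $C$, we have $|u-U|\le C\kappa$, and
\[
\int_D(|\nabla\psi|^2-2U\psi)\md x=\|\nabla(\psi-W)\|_2^2-\|\nabla W\|_2^2 .
\]
For large $n$ we therefore obtain
\begin{equation}\label{eq:compare}
\|\nabla(w/\eps-W)\|_2^2\le C\kappa+\eps^{-2}\Theta(\varphi),\qquad\text{where }\varphi:=u-\eps W_1 .
\end{equation}

We claim that
\begin{equation}\label{eq:Theta}
\Theta(\varphi)\le C_\kappa\sigma\eps^2 .
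\end{equation}
Put $\gamma_k:=c_k-\eps(W_*+\lambda k/n)$ and $\tau_k(y):=\lambda\eps|Y(y)-k/n|$. Every $g'\in\cR(a)$ has the form $\sigma+\frac\sigma n\sum_k\chi_{G_k}$ with $|G_k|=|E_k|$, and
\[
\int_D(\chi_{G_k}-\chi_{E_k})\varphi^2\md x=\int_D(\chi_{G_k}-\chi_{E_k})(\varphi^2-\gamma_k^2)\md x\le\int_{E_k\triangle\{|\varphi|>\gamma_k\}}|\varphi^2-\gamma_k^2|\md x .
\]
For large $n$, $\{|\varphi|>\gamma_k\}=\{\varphi>\gamma_k\}\subset Q'$. On $Q'$, the numbers $u-c_k$ and $\varphi-\gamma_k$ differ by $\tau_k$. On the symmetric difference they have opposite signs, so both have modulus at most $\tau_k$. Hence
\begin{equation}\label{eq:Theta2}
\Theta(\varphi)\le\frac{C\sigma}{n}\sum_{k=0}^n\int_{Q'\cap\{|u-c_k|\le\tau_k\}}\tau_k\md x .
\end{equation}
We split these integrals into two regions. In both we substitute $h'=\sqrt{\rho_y(h)}\operatorname{sgn}h$, for which $|\mathrm dh/\mathrm dh'|\le\sqrt2$ by \eqref{eq:rho}.

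Suppose first that one of $y,z$ lies outside $[0,1]$, at distance $s$ from it. Fix the other variable, and the side of $[0,1]$. By \eqref{eq:u}, $u-c_k$ is then a constant minus $\kappa s^2+h'^2$. The set where $|u-c_k|\le C\eps$ lies in an elliptic annulus, or an ellipse, of area at most $C_\kappa\eps$. Since $\tau_k\le C\eps$, this region contributes at most $C_\kappa n\eps^2$ to the sum in \eqref{eq:Theta2}.

Now fix $y\in I_j$ and $z\in[0,1]$. Then $u-c_k=m_k-h'^2$, where $m_k:=\kappa(P_1(y)-H_k)+r^2$. Hence
\[
\int_{\{|u-c_k|\le\tau_k\}}\tau_k\md h\le\frac{C\tau_k^2}{\sqrt{\tau_k+|m_k|}} .
\]
If $k\in\{j-1,j\}$, then $\tau_k\le C\eps/n$, and the right side is at most $C(\eps/n)^{3/2}=Cn\eps^2$. Otherwise, $k=j+i$ or $k=j-1-i$ for some $i\ge1$, and $\tau_k\le C\eps i/n$. Since $H_{j-1}\le P_1(y)\le H_j$ and $r^2=\sigma^{-4}n^{-6}$, the bound \eqref{eq:spread} gives $|m_k|\ge c_\kappa(i/n)^5$ for large $n$. The right side is then at most $C_\kappa\eps^2(i/n)^{-1/2}$. Summing over $k$ and integrating in $(y,z)$, we again get at most $C_\kappa n\eps^2$. This proves \eqref{eq:Theta}.

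Choose $\sigma$ so that $C_\kappa\sigma\le\kappa$. By \eqref{eq:compare}, \eqref{eq:Theta} and the trace inequality, $\int_\Gamma|w-\eps W|\le C\sqrt\kappa\,\eps$. On the other hand, $\int_\Gamma|W-d|\ge\lambda/4$ for every $d\in\RR$. Thus, for small $\kappa$,
\begin{equation}\label{eq:nonconstant}
\int_\Gamma|w-d_0|\ge\frac{\lambda\eps}{8}.
\end{equation}

\subsection{The lower bound for \texorpdfstring{$X$}{X}}

For $0\le k\le n$, let $\Gamma_k:=\{(y,z,0)\in\Gamma:P_1(y)=H_k\}$. These sets are disjoint. For large $n$ we have $2r\le\min_j\ell_j$, because $\ell_j\ge\kappa/(8n^2)$. On the segment $|h|\le2r$ through a point of $\Gamma_k$, we then have
\[
u-c_k=r^2-h^2,\qquad v-c_k'=r^2-h^2-(w-d_k).
\]
Let $B$ be the intersection of this segment with $E_k\triangle F_k$. Put $e:=w(y,z,0)-d_k$ and $o:=\int_{-2r}^{2r}|\partial_hw|\md h$.

Suppose that $|e|>2o$. Along the whole segment, $w-d_k$ then has the sign of $e$, and has modulus at least $|e|/2$. If $e>0$, the set $B$ contains the points with $0<r^2-h^2<e/2$. If $e<0$, it contains the points of the segment with $0<h^2-r^2<|e|/2$. In either case, $B$ has length at least $c\min\{|e|/r,r\}$. Distinguishing between $|e|\le r^2$ and $|e|>r^2$, we find that
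\[
|e|\le2o+C\int_B\Big(r+\frac{|w-d_k|}{r}\Big)\md h .
\]
This is trivially true when $|e|\le2o$ as well. Integrate over $\Gamma_k$, sum over $k$, and use \eqref{eq:apriori}:
\begin{equation}\label{eq:ridges}
\Sigma:=\sum_{k=0}^n\int_{\Gamma_k}|w-d_k|\le C\sqrt r\,\eps+\frac{Cn}{\sigma}\Big(rX+\frac{\eps^2}{r}\Big).
\end{equation}

We now use the interleaving. Fix $z$ and a cell $J$ of $I_k$. Let $\bar w$ be the mean of $w$ over the square $J\times(0,\ell_k)$ in the $(y,h)$-plane. The trace and Poincar\'e inequalities in $W^{1,1}$ give the scale-invariant bound
\[
\int_J|w(y,z,0)-\bar w|\md y\le C\int_{J\times(0,\ell_k)}|\nabla w|\md y\md h .
\]
Each of $\Gamma_{k-1}$ and $\Gamma_k$ covers at least a quarter of $J$. So, for $j\in\{k-1,k\}$, with the line integrals taken at $h=0$,
\[
\int_J|w-d_j|\md y\le C\int_{J\times(0,\ell_k)}|\nabla w|\md y\md h+4\int_{J\cap\Gamma_j}|w-d_j|\md y .
\]
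Sum over the cells and integrate in $z$. With $R_k:=I_k\times[0,1]^{N-2}\times(0,\ell_k)$, this gives
\[
A_k:=\int_{\Gamma\cap\{y\in I_k\}}\big(|w-d_{k-1}|+|w-d_k|\big)\le C\sqrt{L_k\ell_k}\,\|\nabla w\|_{L^2(R_k)}+4\sum_{j=k-1}^k\int_{\Gamma_j}|w-d_j| .
\]
By the triangle inequality, $|d_k-d_{k-1}|\le A_k/L_k$. The boxes $R_k$ do not overlap, $\sum_k\ell_k/L_k\le\kappa$, and $1\le1/L_k\le2n$. Therefore
\[
\int_\Gamma|w-d_0|\le\sum_kA_k+\sum_k|d_k-d_{k-1}|\le2\sum_k\frac{A_k}{L_k}\le C\sqrt\kappa\,\eps+Cn\Sigma .
\]
Combine this with \eqref{eq:nonconstant} and \eqref{eq:ridges}, divide by $\eps$, and insert the values of $r$ and $\eps$:
\[
\frac\lambda8\le C\Big(\sqrt\kappa+\frac{1}{\sigma\sqrt n}+\frac{n^4X}{\sigma^3}+\sigma\Big).
\]
For small $\kappa$ and large $n$, it follows that $X\ge c\sigma^3n^{-4}$. Hence
\[
\|\hat g_b-\hat g_a\|_1\ge X-|D|\,n^{-5}\ge\tfrac12c\sigma^3n^{-4}.
\]

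It remains to make the force smooth. The function $f-f_0-\sigma U$ is supported in $Q$. Replace it by a mollification, and call the resulting force $f_n$. By \eqref{eq:fclose}, $\|f_n-f_0\|_{\cB}\le C\kappa$, so $f_n\in\mathcal U$ if $\kappa$ is small. By Lemma~\ref{lem:contf}, a sufficiently fine mollification loses at most half of the lower bound. This proves \eqref{eq:lower}, with $a_n=a$. \qed

\section{Concluding remarks}\label{sec:conclusion}

Under \textbf{A1} and for bounded forces, the continuity established in~\cite{EFLM} for two materials improves to Lipschitz stability for any fixed number of materials. The constant can grow linearly with that number. For bounded forces of bounded variation, the rate that survives uniformly in the number of materials is exactly $4/5$.

Three questions remain open. First, for forces that are merely bounded, Theorems~\ref{thm:lip}~(ii) and~\ref{thm:sharp} only place the best exponent in $[1/2,4/5]$. Second, our examples are smooth, but they are controlled only in $W^{1,1}(D)\cap C(\overline D)$. They do not exclude a better rate for a fixed smooth force, such as a constant one. Third, the generators in Theorem~\ref{thm:sharp} vary with $n$, and we have not determined the worst pointwise modulus of continuity at a single generator.

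\end{document}
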